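# Counting the Ellipsoids in Noise-Tolerant Safe Sets of Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many origin-centered ellipsoids are needed for their convex hull to stay invariant under a fixed fraction $f$ of the largest noise that the state constraints allow. The closed loop is linear and known, has $n$ states, and has spectral radius at most $1-\eta$. The noise ranges over a confidence ellipsoid. Three worst-case results are proved, with constants depending only on $n$ and $f$. 1) The required number of ellipsoids is $\Theta(\eta^{-(1-2^{-d})})$ with $d=\lfloor (n-1)/2\rfloor$. This holds for every $f\in(0,1)$ if $n$ is odd, and for all sufficiently small $f$ if $n$ is even. 2) The required number of vertices of an invariant polytope obeys the same law with $d=\lfloor n/2\rfloor$, for every $n$ and every $f\in(0,1)$. 3) For real eigenvalues, exactly $2^{n-1}$ ellipsoids are needed to guarantee a positive fraction depending only on $n$. For small $f$, the first result also holds for sets that are contractive in probability under Gaussian noise. A numerical example shows how the exponents arise.

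**Keywords:** Convex Hull, Invariant Sets, Probabilistic Safety, Diophantine Approximation

## 1. Introduction

A safety backup for a learning agent rests on a set that the state does not leave despite noise [2]. The set should withstand nearly as much noise as the physical constraints permit. It should also have a short description, since it is evaluated online. One invariant ellipsoid is easy to compute [3], but it can be arbitrarily conservative [4].

Convex hulls of ellipsoids are a standard remedy [5]. They are non-conservative for stability analysis when the number of ellipsoids is unrestricted [6]. Building on work of Nguyen, Esmaeili, Niknejad and Modares [1] use such hulls as safe sets for reinforcement learning. They certify safety by keeping a confidence ellipsoid of the next state inside the hull, and they leave the number of ellipsoids to the designer. How large must that number be if the hull is to withstand a fixed fraction of the noise that the best convex set withstands?

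Existing bounds leave a wide gap. Let $1-\eta$ be the spectral radius. The standard invariant approximation of the reachable set [7] is a Minkowski sum of $s$ polytopes, where $s$ is at least of order $1/\eta$. The general bound on its number of vertices is $O(s^{n-1})$ [8]; see [9] for a survey of polyhedral methods. Lower bounds on the complexity of Lyapunov functions are known for switched systems [10]. For one planar rotation, the theory of Dmitriev, Dynkin and Karpelevič shows that invariant polygons need order $\eta^{-1/2}$ vertices in the worst case [11], [12]. That example says nothing about hulls of ellipsoids, because a disc is invariant. We know of no earlier sharp bound for these hulls under noise, or for vertices in arbitrary dimension.

In this paper, both worst-case counts are shown to be powers of $1/\eta$, with the following exponents.

| State dimension $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
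|---|---|---|---|---|---|---|
| Centered ellipsoids | 0 | 1/2 | 1/2 | 3/4 | 3/4 | 7/8 |
| Polytope vertices | 1/2 | 1/2 | 3/4 | 3/4 | 7/8 | 7/8 |

The closed loop is linear and known, and the constants depend on the dimension and the fraction. All lower bounds hold for every fixed fraction in $(0,1)$. So do the upper bounds, except that the one for ellipsoids in even dimension needs a small fraction. Thus no fixed number of ellipsoids guarantees a positive fraction once $n\ge3$, yet in every fixed dimension $o(1/\eta)$ vertices retain 99% of the tolerable noise.

The lower bound uses oscillators with widely separated periods. The upper bound replaces the rotational part of the dynamics by a random walk on a small finite group. The descent that finds this group is modeled on the factorization of orbits in quantitative equidistribution [13]. The saving in even dimension uses the idea behind elliptic polytopes [14].

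## 2. Notations and Preliminaries

The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and $\operatorname{Co}$ denotes the convex hull. Sums of sets are Minkowski sums. The support function of $\mathcal K$ is $h_{\mathcal K}(p)=\max_{x\in\mathcal K}\langle p,x\rangle$, and its gauge is $x\mapsto\min\{t\ge0:x\in t\mathcal K\}$. The *gap* of an eigenvalue $\lambda$ is $1-|\lambda|$. We write
$$\alpha_d=1-2^{-d}.$$

**Definition 1.** For $P\succeq0$, let $\mathcal E(P)=P^{1/2}\mathbb B$. A *hull of $N$ ellipsoids* is a set $\mathcal K=\operatorname{Co}(\mathcal E(P_1),\dots,\mathcal E(P_N))$.

Such a set satisfies $h_{\mathcal K}(p)^2=\max_i p^TP_ip$. An index attaining the maximum is called *active* at $p$. If $i$ is active and $h_{\mathcal K}(p)>0$, then $P_ip/h_{\mathcal K}(p)$ maximizes $\langle p,\cdot\rangle$ over $\mathcal K$.

**Lemma 1** (Khinchin's flatness theorem; see [15]). For each $m$ there is $\omega\ge1$ with the following property. Let a convex body in a space of dimension at most $m$ contain no point of a full-rank lattice. Then some nonzero linear functional, integer-valued on the lattice, varies by at most $\omega$ on the body.

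**Lemma 2** (Takenaka–Malmquist basis; see [16]). For $|\lambda_1|,\dots,|\lambda_n|<1$, the functions
$$\phi_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jz}\prod_{i<j}\frac{z-\bar\lambda_i}{1-\lambda_iz},\qquad j=1,\dots,n,$$
form a basis of $\{q(z)/\prod_i(1-\lambda_iz):\deg q<n\}$. Their sequences of Taylor coefficients are orthonormal in $\ell^2$.

## 3. Problem Formulation

Consider the system
$$x(t+1)=Ax(t)+w(t),\qquad w(t)\sim\mathcal N(0,\sigma^2\Sigma),$$
where $A\in\mathbb R^{n\times n}$ is an open-loop matrix or the closed-loop matrix of a linear backup controller.

**Assumption 1.** $\Sigma\succ0$, and the spectral radius of $A$ is at most $1-\eta$, where $0<\eta\le1$.

**Assumption 2.** The admissible set $\mathcal S$ is a polytope with the origin in its interior.

**Definition 2.** Let $\mathcal W=\mathcal E(\Sigma)$. A nonempty compact convex set $\mathcal K$ *tolerates level $\sigma$* if $A\mathcal K+\sigma\mathcal W\subseteq\mathcal K$. It is *contractive in probability* (CSiP) at level $\sigma$ with risk $\epsilon$ if $\mathbb P[Ax+w\in\mathcal K]\ge1-\epsilon$ for all $x\in\mathcal K$.

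The two notions agree up to a constant factor, by a standard argument.

**Lemma 3.** Let $0<\epsilon<1/2$. Let $a$ and $b^2$ be the $(1-\epsilon)$-quantiles of $\mathcal N(0,1)$ and $\chi_n^2$, with $b>0$. A set that tolerates level $b\sigma$ is CSiP at level $\sigma$. A set that is CSiP at level $\sigma$ tolerates level $a\sigma$.

*Proof.* The first claim follows from $\mathbb P[w\in b\sigma\mathcal W]=1-\epsilon$. For the second, $Ax+w$ lies in each supporting half-space of $\mathcal K$ with probability at least $1-\epsilon$. Hence $\langle p,Ax\rangle+a\sigma h_{\mathcal W}(p)\le h_{\mathcal K}(p)$ for all $p$ and all $x\in\mathcal K$. ∎

Let $\mathcal Z=\sum_{k\ge0}A^k\mathcal W$. The set $\sigma\mathcal Z$ tolerates level $\sigma$ and is contained in every set that does. Therefore the largest level tolerated by a subset of $\mathcal S$ is
$$\sigma^*=\max\{\sigma:\sigma\mathcal Z\subseteq\mathcal S\}.$$
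A set *retains the fraction $f$* if it lies in $\mathcal S$ and tolerates level $f\sigma^*$.

**Problem 1 (Number of ellipsoids).** For $f\in(0,1)$, find the least number $N_n(f,\eta)$ such that, for every $(A,\Sigma,\mathcal S)$ satisfying Assumptions 1–2, a hull of that many ellipsoids retains the fraction $f$. Find also the corresponding number $M_n(f,\eta)$ of vertices of a polytope.

**Remark 1.** A contraction factor $\lambda<1$, as in [1], is covered by replacing $(A,\sigma)$ with $(A/\lambda,\sigma/\lambda)$. Allowing singular $P_i$ is only a convenience. After shrinking the hull and the noise level slightly, one can add a small multiple of $I$ to each $P_i$. This costs an arbitrarily small part of $f$.

## 4. Limits of Convex Hulls: Lower Bound

This section constructs systems for which every noise-tolerant hull has many ellipsoids.

Fix $\sigma\in(0,1]$ and $d\ge1$. The state is $x=(z_1,\dots,z_{d+1})$, where each block is real or complex and the last block is real. The inner product is $\langle p,x\rangle=\sum_j\operatorname{Re}(\bar p_jz_j)$. Put
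$$s=\sigma^2/16,\qquad r_j=s^{d+1-j},\qquad \eta_j=\eta/r_j^2,$$
so that $r_{d+1}=1$ and $\sum_{j\le d}r_j\le\sigma^2/8$. Consider
$$A=\operatorname{diag}\big((1-\eta_j)e^{\mathrm i\theta_j}\big),\qquad \mathcal W=\Big\{w:\sum_j|w_j|^2/\eta_j^2\le1\Big\},\qquad \mathcal S=[-\tfrac12,\tfrac12]^n. \tag{1}$$
Here $\theta_j=0$ for real blocks. We require a positive integer $Q$ with $Q\eta_1\le1$ and $Q\theta_j\in2\pi\mathbb Z$ for all $j$.

Both $\mathcal Z$ and $\mathcal S$ lie in $\{x:|z_j|\le1\text{ for all }j\}$. In particular, $\sigma^*\ge1/2$.

The first step shows that the noise forces every block to be large at the support points used below.

**Lemma 4.** Let $\mathcal K\subseteq\mathcal S$ tolerate level $\sigma$ for (1), and let $|p_j|=r_j$ for all $j$. Then $\sigma\le h_{\mathcal K}(p)\le2$, and every maximizer $x$ of $\langle p,\cdot\rangle$ over $\mathcal K$ satisfies
$$\operatorname{Re}(\bar p_jz_j)\ge\sigma r_j/2\quad\text{for all }j.$$

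*Proof.* The bounds on $h_{\mathcal K}(p)$ follow from $\pm(0,\dots,0,\sigma)\in\sigma\mathcal Z\subseteq\mathcal K$ and $\sum_jr_j\le2$.

Fix $j$ and choose a multiple $k$ of $Q$ with $1\le k\eta_j\le2$. Put $\gamma_i=1-(1-\eta_i)^k$. Then $A^k=\operatorname{diag}(1-\gamma_i)$, $\gamma_j\ge1/2$, and $\gamma_i\le\min(1,2\eta_i/\eta_j)$.

In $k$ steps, disturbances acting only on block $j$ can add any vector of modulus $\sigma\gamma_j$ to that block. Starting from $x$, the resulting state lies in $\mathcal K$. Maximality of $x$ therefore gives
$$\sigma\gamma_jr_j\le\sum_i\gamma_i\operatorname{Re}(\bar p_iz_i).$$
A term with $i<j$ is at most $s^{j-i}r_j$. A term with $i>j$ is at most $2r_i\eta_i/\eta_j=2s^{i-j}r_j$. These terms total at most $4sr_j$. Hence $\operatorname{Re}(\bar p_jz_j)\ge(\sigma-8s)r_j\ge\sigma r_j/2$. ∎

**Theorem 1.** For every $n\ge1$ and $f\in(0,1)$ there is $c>0$ such that, for all $\eta\in(0,1]$,
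$$N_n(f,\eta)\ge c\,\eta^{-\alpha_{\lfloor(n-1)/2\rfloor}},\qquad M_n(f,\eta)\ge c\,\eta^{-\alpha_{\lfloor n/2\rfloor}}.$$

*Proof.* A bound with exponent zero is trivial. First let $n=2d+1$ with $d\ge1$. Use (1) with $d$ complex blocks and $\sigma=f/2$. By reducing $c$, we may assume $\eta\le\sigma^2r_1^3/8$. Define
$$L=\Big\lfloor\Big(\frac{\sigma^2r_1^3}{8\eta}\Big)^{2^{-d}}\Big\rfloor,\qquad Q_j=L^{2^d-2^{d-j}}\ \ (0\le j\le d),\qquad \theta_j=\frac{2\pi}{Q_j}\ \ (1\le j\le d).$$
With $Q=Q_d=L^{2^d-1}$, each $Q_j$ divides $Q$ and $Q\eta_1\le1$.

Let a hull $\mathcal K$ of $N$ ellipsoids retain the fraction $f$. It then tolerates level $\sigma$. Put $\mu=8\eta_1$.

*Step 1: the rotation has no early close return.* Let
$$\Delta_k=\sum_{j\le d}r_j(1-\cos k\theta_j).$$
For an integer $1\le k\le Q/2$, take the least $j$ with $k\le Q_j/2$. Then $j\ge1$ and $k>Q_{j-1}/2$. Since $1-\cos u\ge2u^2/\pi^2$ on $[0,\pi]$,
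$$\Delta_k\ge\frac{8r_1k^2}{Q_j^2}>\frac{4r_1kQ_{j-1}}{Q_j^2}=4r_1kL^{-2^d}\ge\frac{4\mu k}{\sigma^2}. \tag{2}$$

*Step 2: the support function varies slowly along an orbit.* For $t\in\mathbb Z$, let $p_t=(r_je^{-\mathrm it\theta_j})_j$, $h_t=h_{\mathcal K}(p_t)$ and $H_t=h_t^2$. Since $A\mathcal K\subseteq\mathcal K$,
$$h_{t+1}\le h_{\mathcal K}(A^Tp_t)+\sum_j\eta_jr_j\le h_t+2\eta_1.$$
As $h_t\le2$ for all $t$, this gives $H_{t+1}\le H_t+\mu$.

Call $t$ *good* if $H_{t-k}\le H_t+\mu k$ for all $k\ge1$. We count good times as in Pliss's lemma. The sequence $H_t$ is $Q$-periodic, so $\max_{u\le t}(H_u+\mu u)$ grows by $\mu Q$ per period. It grows only at good times, and by at most $2\mu$ at each. Hence at least $Q/2$ times in $\{0,\dots,Q-1\}$ are good.

*Step 3: one ellipsoid serves only boundedly many good times.* Divide the unit circle into $m=\lceil8\pi/\sigma\rceil$ equal arcs. Label each good time $t\in\{0,\dots,Q-1\}$ with its parity, an index active at $p_t$, and the arcs containing $e^{\mathrm it\theta_j/2}$ for $j\le d$. There are at most $2Nm^d$ labels.

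Suppose two of these times share a label. By parity they can be written as $t-k$ and $t+k$, with $1\le k<Q/2$. The shared arcs give $|e^{\mathrm ik\theta_j}-1|\le\sigma/4$ for all $j$.

Let $P$ be the matrix of the shared active index. Then $Pp_{t\pm k}=h_{t\pm k}x^\pm$, where $x^\pm$ is a maximizer for $p_{t\pm k}$. Lemma 4 and the bound just obtained give
$$\operatorname{Re}(\bar p_{t,j}z_j^\pm)\ge\sigma r_j/4.$$

Put $u=(p_{t+k}+p_{t-k})/2$ and $v=(p_{t+k}-p_{t-k})/2$. Then $u_j=p_{t,j}\cos k\theta_j$ and $|v_j|=r_j|\sin k\theta_j|$. Consequently
$$2\langle Pu,p_t-u\rangle=\sum_\pm h_{t\pm k}\langle x^\pm,p_t-u\rangle\ge\frac{\sigma^2}{2}\Delta_k.$$
By Cauchy–Schwarz and $\sin^2\le2(1-\cos)$,
$$v^TPv\le\Big(\sum_{j\le d}r_j|\sin k\theta_j|\Big)^2\le2\Delta_k\sum_{j\le d}r_j\le\frac{\sigma^2}{4}\Delta_k.$$
The parallelogram law gives $u^TPu=\frac12(H_{t+k}+H_{t-k})-v^TPv$. Therefore
$$H_t\ge p_t^TPp_t\ge u^TPu+2\langle Pu,p_t-u\rangle\ge\frac{H_{t+k}+H_{t-k}}2+\frac{\sigma^2}4\Delta_k.$$

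Step 2 gives $H_t\le H_{t-k}+\mu k$, and goodness of $t+k$ gives $H_t\le H_{t+k}+\mu k$. Thus $\sigma^2\Delta_k/4\le\mu k$, contradicting (2). The labels are therefore distinct, and
$$N\ge\frac{L^{2^d-1}}{4m^d}\ge c\,\eta^{-\alpha_d}. \tag{3}$$

*Step 4: the remaining cases.* For polytopes in dimension $2d$, delete the last block of (1). Suppose a polytope $\mathcal P$ with $M$ vertices retains $f$. Then $\operatorname{Co}(\mathcal P,-\mathcal P)\times[-\frac12,\frac12]$ lies in $\mathcal S$ and tolerates level $\sigma$ for (1). It is a hull of $2M$ centered segments, so (3) applies with $N=2M$.

To raise the dimension by one in either case, append a decoupled state with zero dynamics, unit entry in $\Sigma$, and constraint $[-\frac12,\frac12]$. Still $\sigma^*\ge1/2$. Projecting this state away preserves tolerance and does not increase either count. ∎

**Remark 2.** Nonlinear feedback does not remove the obstruction. Add an actuator state $\xi$ to the system in the proof:
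$$x^+=Ax+B_0\xi+w,\qquad \xi^+=u+w',\qquad |\xi|\le\tfrac12.$$
Take the noise shape $\operatorname{diag}(\Sigma,1)$ and $B_0\in\sigma\mathcal W$ with all blocks nonzero. For $L\ge3$ this plant is controllable. With $u=0$, the admissible set $\frac12\mathcal Z\times[-\frac14,\frac14]$ tolerates level $1/4$.

Suppose any feedback makes an admissible hull invariant at level $2\sigma$. Its projection $\mathcal K$ satisfies $A\mathcal K+2\sigma\mathcal W\subseteq\mathcal K+\sigma\mathcal W$. Comparing support functions shows that $\mathcal K$ tolerates level $\sigma$, so (3) holds.

## 5. Safe Set Design: Upper Bound

The design splits the system into subsystems with one time scale each. It then approximates all their rotations by one random walk on a finite group, and places vertices on a bounded number of orbits of that group.

### 5.1 Separation of Time Scales

**Lemma 5.** If all gaps of $A$ lie in $[\eta_-,\eta_+]\subseteq(0,1]$, then for all $k\ge0$,
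$$A^k\mathcal Z\subseteq49^n(1+\eta_-/2)^{-k}\mathcal Z,\qquad A^k\mathcal W\subseteq49^n\eta_+\mathcal Z.$$

*Proof.* Fix $p$ and put $g_k=\Sigma^{1/2}(A^k)^Tp$. Then $|g_k|=h_{A^k\mathcal W}(p)$ and $\|g\|_1:=\sum_k|g_k|=h_{\mathcal Z}(p)$. Apply Lemma 2 to the eigenvalues of $A$, and write $\rho_j=|\lambda_j|$. This gives $\sum_kg_kz^k=\sum_ja_j\phi_j(z)$ with vector coefficients $a_j=\langle g,\phi_j\rangle_{\ell^2}$.

Let $R=1+\eta_-/2$. The norm $\|\phi\|_R=\sum_kR^k|\phi_k|$ on power series is submultiplicative. Since $1-R\rho_j\ge(1-\rho_j)/2$, the factor $(1-\lambda_jz)^{-1}$ has norm at most $2/(1-\rho_j)$. Each factor
$$\frac{z-\bar\lambda_i}{1-\lambda_iz}=-\bar\lambda_i+\frac{(1-\rho_i^2)z}{1-\lambda_iz}$$
then has norm at most $7$.

Put $m_j=7^{j-1}\sqrt{1-\rho_j^2}$. All coefficients of $\phi_j$ have modulus at most $m_j$, so $|a_j|\le m_j\|g\|_1$. Also $\|\phi_j\|_R\le2m_j/(1-\rho_j)$. Summing over $j$ gives
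$$\sum_kR^k|g_k|\le49^n\|g\|_1,\qquad |g_k|\le49^n\eta_+\|g\|_1.$$
Since $h_{A^k\mathcal Z}(p)=\sum_{t\ge k}|g_t|$, both inclusions follow. ∎

**Lemma 6.** For $\delta\in(0,1]$ there is $\kappa=\kappa(n,\delta)\ge1$ such that the following holds under Assumption 1. The space $\mathbb R^n$ is a direct sum of $A$-invariant subspaces $X_c$. Each carries a Euclidean norm with unit ball $\mathbb B_c$, an orthogonal map $U_c$, and a number $\eta_c\in[\eta,1]$. The restrictions $A_c$ of $A$ and the projections $\mathcal W_c,\mathcal Z_c$ of $\mathcal W,\mathcal Z$ satisfy
$$\sum_c\mathcal Z_c\subseteq(1+\delta)\mathcal Z,\qquad \mathbb B_c\subseteq\mathcal Z_c\subseteq\kappa\mathbb B_c,\qquad \mathcal W_c\subseteq\kappa\eta_c\mathbb B_c, \tag{4}$$
$$\|A_c\|\le1-\eta_c/\kappa,\qquad \|A_c-U_c\|\le\kappa\eta_c. \tag{5}$$

*Proof.* Sort the gaps and cut the list wherever consecutive gaps differ by a factor larger than $\Lambda>1$, to be chosen. Let $X_c$ be the spectral subspaces of the resulting groups, and let $\eta_c$ be the least gap in group $c$.

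Consider one cut, with gaps at least $\eta'$ on one side and at most $\eta'/\Lambda$ on the other. The spectral projections split the sequence $g$ of Lemma 5 into a fast part $g'$ and a slow part $g''$. For $T=\lceil\sqrt\Lambda/\eta'\rceil$, Lemma 5 applied to the two subsystems gives
$$\sum_{k\ge T}|g_k'|\le\tau\|g'\|_1,\qquad \sum_{k<T}|g''_k|\le\tau\|g''\|_1,\qquad \tau=49^n\max\Big\{(2/3)^{\sqrt\Lambda},\frac2{\sqrt\Lambda}\Big\}.$$
The triangle inequality on $k<T$ and on $k\ge T$ yields $\|g\|_1\ge(1-2\tau)(\|g'\|_1+\|g''\|_1)$. Repeat this inside the subsystems. There are fewer than $n$ cuts, so a large $\Lambda=\Lambda(n,\delta)$ gives the first inclusion in (4).

Fix a group. Its gaps lie in $[\eta_c,\beta]$, where $\beta=\min(1,\Lambda^n\eta_c)$. Below, $C$ depends only on $n$ and $\delta$. By John's theorem, some Euclidean norm $|\cdot|_0$ is within a factor $\sqrt n$ of the gauge of $\mathcal Z_c$. Lemma 5 gives $\|A_c^k\|_0\le C(1+\eta_c/2)^{-k}$. Define
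$$|x|^2=\eta_c\sum_{k\ge0}|A_c^kx|_0^2,$$
so that $|x|\le C|x|_0$.

For $0\le k\le1/(2\beta)$ we have $|\det A_c^k|\ge2^{-n}$. Together with $\|A_c^k\|_0\le C$, this gives $|A_c^kx|_0\ge|x|_0/C$. Hence also $|x|\ge|x|_0/C$.

The identity $|A_cx|^2=|x|^2-\eta_c|x|_0^2$ proves the first bound in (5). The singular values of $A_c$ are now at most one, and their product is at least $1-n\beta$. So an orthogonal polar factor $U_c$ satisfies $\|A_c-U_c\|\le n\beta$. Rescaling the norm and applying the second inclusion of Lemma 5 completes (4). ∎

### 5.2 Approximation of Rotations by Finite Groups

**Lemma 7.** For each $d\ge0$ there is $C_d$ with the following property. For every $\theta\in\mathbb R^d$ and $\nu\in(0,1]$, there are a finite subgroup $G\subset\mathbb R^d/\mathbb Z^d$ and a finitely supported random vector $\gamma\in\mathbb R^d$, with residues in $G$, such that
$$|G|\le C_d\,\nu^{-\alpha_d},\qquad \|\mathbb E\gamma-\theta\|_\infty\le\nu,\qquad \mathbb E|\gamma-\theta|^2\le C_d\,\nu.$$

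*Proof.* The case $d=0$ is trivial. Let $\omega$ be the constant of Lemma 1 for dimension $d+1$. Reducing $\nu$ by a constant factor, assume $2\omega\nu\le1$. Put $\zeta=(2\omega\nu)^{2^{-d}}\le1$.

At stage $j$ we have a vector $\theta^j$ and an integer $j\times d$ matrix $\Xi_j$ of rank $j$ with $\Xi_j\theta^j\in\mathbb Z^j$. Start with $\theta^0=\theta$ and the empty matrix. Let $D_j$ be the largest absolute $j\times j$ minor of $\Xi_j$, with $D_0=1$. Put
$$T_j=\zeta^{2^j}D_j/\nu\ \ge\ 2\omega D_j.$$
The subspace $Y=\{(q,p)\in\mathbb R\times\mathbb R^d:\Xi_j(p-q\theta^j)=0\}$ is defined by integer equations. Consider the convex body
$$\{(q,p)\in Y:\ T_j\le q\le2T_j,\ \|p-q\theta^j\|_\infty\le\nu T_j\}.$$
If it contains an integer point $(q,p)$, stop. In that case $\|\theta^j-p/q\|_\infty\le\nu$.

Otherwise apply Lemma 1 in $Y$. The lattice $Y\cap\mathbb Z^{d+1}$ is a direct summand of $\mathbb Z^{d+1}$, so the resulting functional has the form $k^Tp-mq$ with integer $k$ and $m$. With $e=k^T\theta^j-m$, it equals $k^T(p-q\theta^j)+qe$. The bound on its variation gives
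$$|e|\le\frac{\omega}{T_j},\qquad |k^Ty|\le\frac{\omega\|y\|_\infty}{\nu T_j}\quad\text{for }y\in\ker\Xi_j. \tag{6}$$

If $k^T$ were in the row space of $\Xi_j$, Cramer's rule would make $D_je$ an integer. Since $|D_je|\le1/2$, we would have $e=0$, and the functional would vanish on $Y$. Thus $j<d$, and appending the row $k^T$ gives a matrix $\Xi_{j+1}$ of rank $j+1$.

Expanding a largest minor of $\Xi_{j+1}$ along its last row produces an integer vector $a_j$ with
$$\Xi_ja_j=0,\qquad k^Ta_j=D_{j+1},\qquad \|a_j\|_\infty\le D_j.$$
Set
$$t_j=e/D_{j+1},\qquad \theta^{j+1}=\theta^j-t_ja_j,\qquad L_j=\lceil T_j/T_{j+1}\rceil.$$
Then $\Xi_{j+1}\theta^{j+1}$ is integral, so the next stage is defined.

Taking $y=a_j$ in (6) gives $D_{j+1}\le\omega\zeta^{-2^j}$. Hence $T_j/T_{j+1}\ge1/\omega$, and
$$L_j\le(1+\omega)\frac{T_j}{T_{j+1}},\qquad \frac{|t_j|D_j^2}{L_j}\le\frac{\omega D_j^2T_{j+1}}{T_j^2D_{j+1}}=\omega\nu. \tag{7}$$

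The procedure stops at some stage $J\le d$. Let $G$ be generated by $p/q$ and the vectors $a_j/L_j$ for $j<J$. The first bound in (7) telescopes:
$$|G|\le q\prod_{j<J}L_j\le2(1+\omega)^dT_0=2(1+\omega)^d\zeta/\nu\le C_d\nu^{-\alpha_d}.$$

Round each $t_j$, independently and without bias, to a neighboring point $\tilde t_j$ of $L_j^{-1}\mathbb Z$. Its variance is at most $|t_j|/L_j$. Put $\gamma=p/q+\sum_{j<J}\tilde t_ja_j$. Then $\mathbb E\gamma-\theta=p/q-\theta^J$, and by (7) each coordinate of $\gamma$ has variance at most $d\omega\nu$. ∎

### 5.3 Selection of Vertices

**Lemma 8.** Let $\mathbb R^n=\bigoplus_cX_c$, with Euclidean norms on the $X_c$ and numbers $\eta_c\in[\eta,1]$. Let $U=\bigoplus_cU_c$ be orthogonal with at most $d$ conjugate pairs of nonreal eigenvalues. Let $\mathcal K_c$ be symmetric convex bodies with gauges $V_c$. Assume that $\mathbb B_c\subseteq\mathcal K_c\subseteq\kappa\mathbb B_c$ and $\mathcal K_c=\mathcal K_c'+\kappa^{-1}\mathbb B_c$ for compact convex sets $\mathcal K_c'$.

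Then there is a nonempty symmetric set $\mathcal V\subset\prod_c\mathcal K_c$ with $|\mathcal V|\le C(n,\kappa)\eta^{-\alpha_d}$ and the following property. If $v\in\mathcal V$ and
$$|x_c-U_cv_c|\le\kappa\eta_c,\qquad V_c(x_c)\le1-\eta_c/\kappa\qquad\text{for all }c, \tag{8}$$
then $x\in\operatorname{Co}\mathcal V$.

*Proof.* Constants $C$ depend only on $n$ and $\kappa$. A small $\tau=\tau(n,\kappa)$ is fixed at the end.

Put $\Psi_c(u)=u/V_c(u)$. At a boundary point $v$ of $\mathcal K_c$, the outer unit normal is $\mathbf n(v)=\kappa(v-\operatorname{proj}_{\mathcal K_c'}v)$, which is $\kappa$-Lipschitz. For $v=\Psi_c(u)$ we have $\nabla V_c(u)=\mathbf n(v)/\langle\mathbf n(v),v\rangle$, and the denominator is at least one. Thus $V_c$ and $\Psi_c$ have bounded, $C$-Lipschitz derivatives on $\frac12\le|u|\le2\kappa$.

We may assume that $U$ has exactly $d$ nonreal pairs. Write $U=U_0R(\theta)$. Here $R(\theta)$ rotates $d$ orthogonal planes, each inside some $X_c$, by the angles $2\pi\theta_i$. The map $U_0$ is $-I$ on the $(-1)$-eigenspace of $U$ and the identity on its orthogonal complement.

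Apply Lemma 7 with $\nu=\tau\eta$. Let $\mathcal G$ be the group generated by $U_0$ and $R(G)$, so $|\mathcal G|\le2|G|$. Let $g'=U_0R(\gamma)$, a random element of $\mathcal G$. Choose symmetric $\tau^2$-nets $\mathcal N_c$ of the unit spheres, each of size at most $C\tau^{-2n}$, and define
$$\mathcal P_{c,g}=\operatorname{Co}\Psi_c(g\mathcal N_c),\qquad \mathcal V=\bigcup_{g\in\mathcal G}\prod_c\Psi_c(g\mathcal N_c).$$
Once $\tau$ is fixed, $\mathcal V$ has the stated size.

Let $v$ belong to the term $g$ of this union, and let $x$ satisfy (8). It suffices to show that each $x_c$ lies in the Minkowski average $\bar{\mathcal P}_c=\mathbb E\,\mathcal P_{c,g'g}$. Indeed, the weights are the same for all $c$, so
$$\prod_c\bar{\mathcal P}_c=\mathbb E\prod_c\mathcal P_{c,g'g}\subseteq\operatorname{Co}\mathcal V.$$

Fix $c$. Write $V=V_c$, and let $\bar V$ be the gauge of $\bar{\mathcal P}_c$. For any group element, the points defining its polytope form a $C\tau^2$-net of the boundary of $\mathcal K_c$. By support functions, each of these polytopes contains $(1-C\tau^2)\mathcal K_c$. Hence, for small $\tau$,
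$$\bar V\le(1+C\tau^2)V\le2|\cdot|. \tag{9}$$

Write $v_c=\Psi_c(gu)$ with $u\in\mathcal N_c$, and put $y=U_cv_c$, so $1\le|y|\le\kappa$. Taylor's formula in $\gamma$ about $\theta$ and Lemma 7 give
$$|\mathbb E\,\Psi_c(g'gu)-\Psi_c(y)|\le C\nu.$$
The expectation belongs to $\bar{\mathcal P}_c$. By (9) and homogeneity,
$$\bar V(y)\le V(y)+C\tau\eta. \tag{10}$$

We claim that $\bar V(x_c)\le V(x_c)+C\tau\eta_c$. If $\eta_c\ge\tau$, this follows from (9). Otherwise put $s=\eta_c/\tau<1$ and $x'=y+(x_c-y)/s$. Then $|x'-y|\le\kappa\tau\le1/2$. Convexity, (9), (10) and the Lipschitz gradient give
$$
\begin{aligned}
\bar V(x_c)&\le(1-s)\bar V(y)+s\bar V(x')\\
&\le(1-s)V(y)+sV(x')+C\tau\eta+Cs\tau^2\\
&\le V(y)+\langle\nabla V(y),x_c-y\rangle+C\tau\eta_c\\
&\le V(x_c)+C\tau\eta_c.
\end{aligned}
$$
Choose $\tau$ so small that also $C\tau\le1/\kappa$. Then (8) gives $\bar V(x_c)\le1$. ∎

**Theorem 2.** Let Assumption 1 hold.

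1. For every $f\in(0,1)$, some symmetric polytope $\mathcal K\subseteq f^{-1}\mathcal Z$ with at most $C(n,f)\,\eta^{-\alpha_{\lfloor n/2\rfloor}}$ vertices tolerates level one.
2. For even $n$ there is $f_n\in(0,1)$, depending only on $n$, such that some hull $\mathcal K\subseteq f_n^{-1}\mathcal Z$ of at most $C(n)\,\eta^{-\alpha_{n/2-1}}$ ellipsoids tolerates level one.

*Proof.* (1) Apply Lemma 6 with $(1+\delta)^2\le1/f$, and put $\mathcal K_c=\mathcal Z_c+\delta\mathbb B_c$. By (4), $\prod_c\mathcal K_c\subseteq f^{-1}\mathcal Z$.

Let $v\in\prod_c\mathcal K_c$, $w\in\mathcal W$ and $x=Av+w$. Since $A_c\mathcal Z_c+\mathcal W_c=\mathcal Z_c$, (4) and (5) give
$$x_c+(\delta\eta_c/\kappa)\mathbb B_c\subseteq\mathcal K_c,\qquad |x_c-U_cv_c|\le\kappa(\kappa+2)\eta_c.$$
Because $\mathcal K_c\subseteq(\kappa+1)\mathbb B_c$, the inclusion implies $V_c(x_c)\le1-\delta\eta_c/(\kappa+1)^2$. Thus Lemma 8 applies, and (8) holds, with $(\kappa+1)^2/\delta$ in place of $\kappa$. Its set $\mathcal V$ satisfies $A\mathcal V+\mathcal W\subseteq\operatorname{Co}\mathcal V$. Take $\mathcal K=\operatorname{Co}\mathcal V$.

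(2) Apply Lemma 6 with $\delta=1$, and put $\mathcal K_c=\varrho\mathbb B_c$ with $\varrho=2\kappa^2$. Then $\prod_c\mathcal K_c\subseteq2\varrho\mathcal Z$, and we set $f_n=1/(2\varrho)$. For $v\in\prod_c\mathcal K_c$ and $w\in\mathcal W$,
$$|A_cv_c+w_c|\le\varrho\Big(1-\frac{\eta_c}{2\kappa}\Big),\qquad |A_cv_c+w_c-U_cv_c|\le\kappa(\varrho+1)\eta_c. \tag{11}$$
We use Lemma 8 with $\kappa(\varrho+1)$ in place of $\kappa$. If $U$ has fewer than $n/2$ nonreal pairs, it gives a symmetric polytope as in (1). This is a hull of centered segments, and we are done.

Otherwise $U$ rotates $n/2$ orthogonal planes. Let $S_\varphi$ rotate all of them by $\varphi$, and let $\varphi_1$ be the angle of $U$ in the first plane. The map $U'=S_{-\varphi_1}U$ has at most $n/2-1$ nonreal pairs. Apply Lemma 8 to $U'$.

The maps $S_\varphi$ commute with $U$ and preserve each $\mathcal K_c$. So (11) shows that, for $v\in\mathcal V$ and $w\in\mathcal W$, the point
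$$S_{-\varphi-\varphi_1}(AS_\varphi v+w)$$
satisfies (8) for $U'$. Hence $AS_\varphi v+w\in S_{\varphi+\varphi_1}\operatorname{Co}\mathcal V$. The set $\mathcal K=\operatorname{Co}\{S_\varphi v:\varphi\in\mathbb R,\ v\in\mathcal V\}$ therefore tolerates level one. Each curve $S_\varphi v=v\cos\varphi+S_{\pi/2}v\sin\varphi$ bounds a centered planar ellipse, so $\mathcal K$ is a hull of $|\mathcal V|$ ellipsoids. ∎

**Remark 3.** This construction does not map each ellipsoid into a single successor, as the cyclic certificate of [1] does. With known dynamics, a cycle gives no gain in noise level. Suppose
$$P_{j+1}\succeq\frac{AP_jA^T}{1-\tau_j}+\frac{\sigma^2\Sigma}{\tau_j},\qquad j\in\mathbb Z/N\mathbb Z,\quad 0<\tau_j<1.$$
Let $1-\tau$ be the geometric mean of the $1-\tau_j$. Choose probability weights with $\pi_{j+1}=\pi_j(1-\tau_j)/(1-\tau)$, which forces $\sum_j\pi_j\tau_j=\tau$. Multiply the $j$th inequality by $\pi_{j+1}$, sum, and apply Jensen's inequality to $1/\tau_j$. Then $P=\sum_j\pi_jP_j$ satisfies $P\succeq APA^T/(1-\tau)+\sigma^2\Sigma/\tau$, and $\mathcal E(P)$ lies in the hull.

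## 6. The Required Number of Ellipsoids

**Theorem 3.** Fix $n$ and $f\in(0,1)$. Uniformly in $\eta\in(0,1]$,
$$M_n(f,\eta)=\Theta\Big(\eta^{-(1-2^{-\lfloor n/2\rfloor})}\Big).$$
If $n$ is odd, or if $n$ is even and $f\le f_n$, then also
$$N_n(f,\eta)=\Theta\Big(\eta^{-(1-2^{-\lfloor(n-1)/2\rfloor})}\Big).$$

*Proof.* The lower bounds are Theorem 1. If $\mathcal K\subseteq f^{-1}\mathcal Z$ tolerates level one, then $f\sigma^*\mathcal K$ retains the fraction $f$. The upper bounds therefore follow from Theorem 2. For odd $n$, use that a symmetric polytope is a hull of centered segments and that $\lfloor n/2\rfloor=\lfloor(n-1)/2\rfloor$. ∎

**Corollary 1.** Fix $\epsilon\in(0,1/2)$, and let $\sigma_\epsilon^*$ be the supremum of the levels at which some subset of $\mathcal S$ is CSiP. Let $f>0$ be sufficiently small in terms of $n$ and $\epsilon$. Under Assumptions 1–2, the worst-case number of ellipsoids needed for an admissible hull to be CSiP at level $f\sigma^*_\epsilon$ is $\Theta(\eta^{-\alpha_{\lfloor(n-1)/2\rfloor}})$. The constants depend on $n$, $f$ and $\epsilon$.

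*Proof.* Lemma 3 gives $\sigma^*/b\le\sigma_\epsilon^*\le\sigma^*/a$. An admissible hull that is CSiP at level $f\sigma_\epsilon^*$ thus retains the fraction $fa/b$. Conversely, a hull that retains $fb/a$ is CSiP at that level. Apply Theorem 3. ∎

Without oscillation, the count for small fractions no longer depends on $\eta$ and can be found exactly.

**Proposition 1.** There is $f_n'>0$ such that $2^{n-1}$ ellipsoids retain the fraction $f_n'$ whenever Assumptions 1–2 hold and $A$ has real eigenvalues. For every $f\in(0,1)$, some stable diagonal system needs at least $2^{n-1}$ ellipsoids to retain $f$.

*Proof.* Apply Lemma 6 with $\delta=1$, and make each $A_c=(a_{ji})$ lower triangular in an orthonormal basis. By (5), its gaps lie in $[\eta_c/\kappa,\kappa\eta_c]$. Every principal $2\times2$ submatrix is a contraction, so for $i<j$,
$$a_{ji}^2\le(1-a_{ii}^2)(1-a_{jj}^2)\le(2\kappa\eta_c)^2.$$
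Consider the box with half-widths $b_j=\kappa^2(1+2\sum_{i<j}b_i)$. It tolerates level one, because
$$(1-\eta_c/\kappa)b_j+\kappa\eta_c\Big(1+2\sum_{i<j}b_i\Big)=b_j.$$
By (4), the product of these boxes lies in $C(n)\mathcal Z$. It is the hull of its $2^{n-1}$ diagonals, which proves the first claim.

For the second, let $n\ge2$. Use (1) with $n$ real blocks, $\sigma=f/2$, $Q=1$ and $\eta=r_1^2$. Suppose the same matrix $P$ is active at two distinct vectors $p,p'$ of the form $(\pm r_1,\dots,\pm r_{n-1},1)$. Let $j$ be a coordinate where their signs differ.

Lemma 4 gives $|(P(p-p'))_j|\ge\sigma^2$. Cauchy–Schwarz for the form $P$ gives $|(P(p-p'))_j|\le2\sum_{i<n}r_i\le\sigma^2/4$, a contradiction. The $2^{n-1}$ vectors therefore have distinct active indices. ∎

## 7. Numerical Example

To see how the exponent $3/4$ arises, take $d=2$, $\nu=10^{-8}$ and $\theta=(10^{-4},10^{-\ell})$ in Lemma 7. Rounding each angle to a grid of spacing $\sqrt\nu$ uses $10^8$ group elements.

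Two smaller groups are available. The cyclic group generated by $\theta$ has $10^\ell$ elements and no error. Alternatively, one can keep the first angle exact and round the second to a grid of $10^{8-\ell}$ points. The variance is then at most $\nu$, and the group has $10^{12-\ell}$ elements.

| $\ell$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Cyclic group | $10^4$ | $10^5$ | $10^6$ | $10^7$ | $10^8$ |
| Rounding the slow angle | $10^8$ | $10^7$ | $10^6$ | $10^5$ | $10^4$ |

The smaller entry peaks at $10^6=\nu^{-3/4}$, where the periods are $10^4$ and $10^6$. These are the periods $Q_1=L^2$ and $Q_2=L^3$ of Theorem 1 with $L=100$.

## 8. Conclusion

For a known stable linear loop with ellipsoidal noise, the worst-case size of a convex-hull safe set that retains a fixed fraction of the tolerable noise follows the exponents $1-2^{-d}$. The law is sharp for polytope vertices in every dimension and for centered ellipsoids in odd dimension. For ellipsoids in even dimension it is sharp at small fractions.

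One case is not settled. For ellipsoids with $n$ even and $f>f_n$, the results give only the lower exponent $1-2^{1-n/2}$ and the upper exponent $1-2^{-n/2}$. The constants have not been optimized. Upper bounds for piecewise-affine closed loops and for dynamics known only through data are left for future work.
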